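\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\dx}{\partial_x}
\newcommand{\dt}{\partial_t}
\def\E{\mathcal{E}}
\def\V{\mathcal{V}}
\def\L{\mathcal{L}}
\newcommand{\out}{_{\mathrm{out}}}
\newcommand{\In}{_{\mathrm{in}}}

\title[A short proof of synchronization of a nodal observer]
{A short proof of synchronization of a nodal observer for the wave equation on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giesselmann and Kunkel proved that a nodal observer for the wave equation on a finite
tree-shaped network converges exponentially if exact measurements are given at the boundary
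nodes, and that the rate stays positive as the friction tends to zero. We derive this from a
single differential inequality for an explicit Lyapunov function. The proof needs no
observability inequality and no induction over the network. It treats zero friction and any
bounded nonnegative friction coefficient at once, and it gives an explicit rate. We also
recover their result for networks with cycles: the observer converges exponentially, uniformly
as the friction tends to zero, if and only if every cycle contains a point where the full
state is measured.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about estimating the state of a wave equation on a network from measurements at
finitely many points. The equation is a simple model for gas flow in pipes. The estimate is
produced by an observer, which is a copy of the model that starts from a guess and receives
the measurements as boundary data. One speaks of synchronization if the error of the observer
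tends to zero for large times. Giesselmann and Kunkel \cite{GK}, building on \cite{GGK},
showed that boundary measurements give exponential synchronization on trees, with or without
linear friction, and that each cycle has to contain a further measurement point if the rate is
to be independent of small friction. Our aim is a simpler proof of this result.

The error solves a wave equation with absorbing boundary conditions, so the question is one of
boundary stabilization. We recall related work, first for an interval and then for networks.
Adding a multiplier term to the energy in order to obtain a strict Lyapunov function is a
classical device, see \cite{KZ} and the historical remarks in \cite{Coron}. Decay rates for
the telegraph equation with vanishing damping are studied in \cite{Gugat}. In \cite{BC} the
existence of a diagonal quadratic Lyapunov function for a $2\times2$ system on an interval is
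reduced to the solvability of an ordinary differential equation of Riccati type.

On networks, the usual route goes through observability. For trees of strings that are
controlled at all boundary nodes but one, it goes back to \cite{Schmidt,LLS}. In \cite{Nicaise}
exponential decay for $2\times2$ systems on graphs is deduced from an observability estimate
for an associated wave equation and a perturbation argument. In \cite{ADJL} multiplier
estimates on single edges are passed from node to node. A direct Lyapunov approach on trees is
taken in \cite{HHS} for a different system, the Saint-Venant equations near nonuniform steady
flows. The proof in \cite{GK} establishes an observability inequality by induction over the
inner nodes. With friction, each induction step relies on a sidewise energy estimate and on a
trace estimate, for which the solution is continued to a fictitious pipe of twice the length.
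Decay then follows from an energy balance and an iteration in time.

Our main result, Theorem~\ref{thm:main}, concerns a tree with $n$ boundary nodes, total
length $L$, wave speed $c$ and a friction coefficient with values in $[0,\Lambda]$. It states
that the error $\delta$ satisfies
\begin{equation}\label{eq:main}
 \|\delta(t)\|^2\le 3\exp(-\mu t)\,\|\delta(0)\|^2,
 \qquad \mu=\frac{c^2}{6L\,(2nc+\Lambda L)},
\end{equation}
in the $L^2$-norm. This contains Theorems 3.2 and 4.10 of \cite{GK}, the uniformity in the
friction \cite[Remark~4.11]{GK} and the semilinear extension \cite[Remark~4.12]{GK}. The
observability inequalities that serve as tools in \cite{GK} are neither used nor reproved.

The Lyapunov function has the classical form of energy plus multiplier term. What we add, and
have not found elsewhere, is the choice of the multiplier on a tree. It is $1/w$, where $w$
counts the boundary nodes and the pipe length upstream of a point. Since $w$ is additive at
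junctions, each junction is handled by the Cauchy--Schwarz inequality. Since $w$ is affine on
edges, the friction is handled by completing a square.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:tree} recalls the obstruction caused
by a cycle and proves \eqref{eq:main}. Section~\ref{sec:cycles} draws the consequences for
networks with cycles and for nonlinear friction.

\section{Network model and observer system}\label{sec:model}

Let $G=(\V,\E)$ be a finite connected directed graph with at least one edge, in which every
edge joins two different nodes. An edge $e$ is identified with $[0,\ell^e]$, and $\E(\nu)$ is
the set of edges that meet the node $\nu$. The nodes of degree one are the boundary nodes and
form the set $\V_\partial$. All other nodes are inner nodes. We put $n=|\V_\partial|$ and
$L=\sum_e\ell^e$.

Let $c>0$ and $\lambda\ge0$. The \textbf{original system} is
\begin{align}
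 &(\dt\pm c\,\dx)R^e_\pm=\mp\lambda\,(R^e_+-R^e_-), && e\in\E, \label{eq:R}\\
 &R^e\out(t,\nu)=b^e(t), && \nu\in\V_\partial,\ e\in\E(\nu), \label{eq:RBC}\\
 &R^e\out(t,\nu)=-R^e\In(t,\nu)+\tfrac{2}{|\E(\nu)|}\sum_{g\in\E(\nu)}R^g\In(t,\nu),
   && \nu\notin\V_\partial,\ e\in\E(\nu). \label{eq:RCC}
\end{align}
Here $(R^e\out,R^e\In)$ stands for $(R^e_+,R^e_-)$ at $x=0$ and for $(R^e_-,R^e_+)$ at
$x=\ell^e$. The \textbf{observer system} for $S$ consists of the same equations with the same
measured data $b^e$, but with other initial data. The error $\delta=R-S$ therefore solves the
\textbf{difference system}
\begin{align}
 &(\dt\pm c\,\dx)\delta^e_\pm=\mp\lambda\,(\delta^e_+-\delta^e_-), && e\in\E, \label{eq:D}\\
 &\delta^e\out(t,\nu)=0, && \nu\in\V_\partial,\ e\in\E(\nu), \label{eq:BC}\\
 &\delta^e\out(t,\nu)=-\delta^e\In(t,\nu)+\tfrac{2}{|\E(\nu)|}\sum_{g\in\E(\nu)}\delta^g\In(t,\nu),
   && \nu\notin\V_\partial,\ e\in\E(\nu). \label{eq:CC}
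\end{align}
In \eqref{eq:D} we allow $\lambda=\lambda^e(t,x)$ to be any measurable function with
$0\le\lambda\le\Lambda$. We write
$\|\delta(t)\|^2=\sum_e\int_0^{\ell^e}\big((\delta^e_+)^2+(\delta^e_-)^2\big)(t,x)\,dx$.
Reversing an edge, that is, replacing $x$ by $\ell^e-x$ and exchanging $\delta^e_+$ and
$\delta^e_-$, preserves this norm and the form of \eqref{eq:D}--\eqref{eq:CC}. So we may
orient the edges as we like.

Define the pressure error $p$ and the velocity error $v$ by $\delta_\pm=p\pm v$. Condition
\eqref{eq:CC} says that $\delta^e\out+\delta^e\In$ does not depend on $e\in\E(\nu)$ and that
$\sum_e\delta^e\out=\sum_e\delta^e\In$. It is therefore equivalent to
\begin{equation}\label{eq:K}
 p^e(t,\nu)\ \text{is the same for all }e\in\E(\nu),\qquad
 \sum_{e\text{ starts at }\nu}v^e(t,\nu)=\sum_{e\text{ ends at }\nu}v^e(t,\nu).
\end{equation}

\begin{remark}\label{rem:sol}
Solutions are understood along characteristics. That is, $\delta^e_\pm$ is continuous in time
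with values in $L^2(0,\ell^e)$, it is absolutely continuous and satisfies \eqref{eq:D} along
almost every line $x\mp ct=\mathrm{const}$, and its end values are locally square integrable
in time and satisfy \eqref{eq:BC}--\eqref{eq:CC} for almost every $t$. This includes the
Lipschitz solutions and the discontinuous solutions considered in \cite{GK}. For
$g=\phi\,(\delta^e_\pm)^2$ with $\phi\in C^1([0,\ell^e])$, integration along characteristics
and Fubini's theorem show that $\int_0^{\ell^e}g\,dx$ is absolutely continuous in time, with
\[
 \frac{d}{dt}\int_0^{\ell^e}g\,dx\pm c\,\big[g\big]_{x=0}^{\ell^e}
 =\int_0^{\ell^e}(\dt\pm c\,\dx)g\,dx .
\]
This is the only integration by parts that we need.
\end{remark}

\section{Synchronization of the observer with and without friction}\label{sec:tree}

\subsection{Example: An unobserved circulation}\label{sec:example}

The following example is taken from \cite[Section~3.1 and Example~4.3]{GK}. Let $\lambda$ be
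constant, let $G$ contain a cycle, and orient the edges of the cycle in the same sense. Set
\[
 p=0\ \text{ on all edges},\qquad
 v=\exp(-2\lambda t)\ \text{ on the cycle},\qquad v=0\ \text{ elsewhere}.
\]
Then \eqref{eq:D} holds. Condition \eqref{eq:BC} holds because no boundary node lies on a
cycle. Condition \eqref{eq:K} holds because at each node of the cycle one of its edges ends
and one starts. This solution vanishes off the cycle and satisfies
\begin{equation}\label{eq:circ}
 \|\delta(t)\|^2=\exp(-4\lambda t)\,\|\delta(0)\|^2>0 .
\end{equation}

\subsection{A weight for tree-shaped networks}

Now let $G$ be a tree. Choose a boundary node as the root and orient every edge towards it.
Then exactly one edge starts at each node other than the root. For an edge $e$, consider the
subtree upstream of $e$, which consists of the starting node of $e$ and all directed paths
that lead to this node. Let $n^e$ be the number of nodes of $\V_\partial$ in this subtree, and
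let $L^e$ be its total length. For a parameter $k>0$ define
\[
 w^e(x):=2n^e+k\,(L^e+x),\qquad x\in[0,\ell^e].
\]
Following edges backwards always leads to a boundary node, so $n^e\ge1$. Hence
\begin{equation}\label{eq:w}
 2\le w\le W:=2n+kL,\qquad \dx w=k .
\end{equation}
Consider an inner node at which the edges $1,\dots,m$ end and the edge $0$ starts. The
subtrees upstream of the edges $1,\dots,m$ are disjoint, so $n^0=\sum_{i=1}^m n^i$ and
$L^0=\sum_{i=1}^m(L^i+\ell^i)$. Thus
\begin{equation}\label{eq:add}
 w^0(0)=\sum_{i=1}^m w^i(\ell^i).
\end{equation}
On each edge we introduce
\[
 E:=p^2+v^2=\tfrac12(\delta_+^2+\delta_-^2),\qquad
 Q:=2pv=\tfrac12(\delta_+^2-\delta_-^2),\qquad
 F:=Q+\frac Ew .
\]
The quantity $cF$ will be the flux of the Lyapunov function. It has the right sign at every
node.

\begin{lem}\label{lem:flux}
Let $G$ be a tree, oriented as above. Then \eqref{eq:BC} and \eqref{eq:CC} imply
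\[
 \sum_{e\in\E}\big[F^e\big]_{x=0}^{\ell^e}\ge0 .
\]
\end{lem}

\begin{proof}
We sort the terms by nodes. The root is the end $x=\ell^e$ of its edge. There $\delta_-=0$, so
$Q=E$, and the contribution is $F=(1+1/w)E\ge0$. Any other boundary node is the end $x=0$ of
its edge. There $\delta_+=0$, so $Q=-E$, and the contribution is $-F=(1-1/w)E\ge0$.

At an inner node, number the edges as in \eqref{eq:add} and denote the values at the node by
subscripts. By \eqref{eq:K} and \eqref{eq:add}, all edges share the value $p$, and
$v_0=\sum_{i=1}^m v_i$ and $w_0=\sum_{i=1}^m w_i$. The terms $Q_i=2pv_i$ therefore cancel, and
the contribution is
\[
 \sum_{i=1}^mF_i-F_0
 =p^2\bigg(\sum_{i=1}^m\frac1{w_i}-\frac1{w_0}\bigg)
 +\bigg(\sum_{i=1}^m\frac{v_i^2}{w_i}-\frac{(v_1+\dots+v_m)^2}{w_1+\dots+w_m}\bigg).
\]
The first bracket is nonnegative because $w_0\ge w_1$. The second is nonnegative by the
Cauchy--Schwarz inequality.
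\end{proof}

\subsection{Exponential synchronization}

\begin{thm}\label{thm:main}
Let $G$ be a tree with $n$ boundary nodes and total length $L$, and let
$0\le\lambda\le\Lambda$. Then every solution of \eqref{eq:D}--\eqref{eq:CC} satisfies, for all
$t\ge0$ in its interval of existence,
\[
 \|\delta(t)\|^2\le3\exp(-\mu t)\,\|\delta(0)\|^2,
 \qquad \mu=\frac{c^2}{6L\,(2nc+\Lambda L)} .
\]
\end{thm}

\begin{proof}
Define
\[
 \L(t):=\sum_{e\in\E}\int_0^{\ell^e}\Big(E+\frac Qw\Big)\,dx .
\]
Since $|Q|\le E$ and $w\ge2$, we have
\begin{equation}\label{eq:equiv}
 \tfrac14\|\delta(t)\|^2\le\L(t)\le\tfrac34\|\delta(t)\|^2 .
\end{equation}
Multiply \eqref{eq:D} by $\delta_\pm$. The sum and the difference of the two resulting
equations are
\[
 \dt E+c\,\dx Q=-4\lambda v^2,\qquad \dt Q+c\,\dx E=-4\lambda pv .
\]
Divide the second equation by $w$ and add it to the first. With $\dx(1/w)=-k/w^2$ this gives
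\begin{align*}
 \dt\Big(E+\frac Qw\Big)+c\,\dx F
 &=-4\lambda v^2-4\lambda\frac{pv}{w}-ck\frac{E}{w^2}\\
 &=-\lambda\Big(2v+\frac pw\Big)^2+\frac{\lambda p^2-ckE}{w^2}
 \;\le\;-(ck-\Lambda)\frac{E}{w^2}.
\end{align*}
The left-hand side is the sum over both signs of
$(\dt\pm c\,\dx)\big(\tfrac12(1\pm1/w)\,\delta_\pm^2\big)$, so Remark~\ref{rem:sol} applies to
it. Choose $k=2n/L+2\Lambda/c$. Then $W=4n+2\Lambda L/c$ and $ck-\Lambda=cW/(2L)$. Integrating
over all edges and using Lemma~\ref{lem:flux}, \eqref{eq:w} and \eqref{eq:equiv}, we obtain for
almost every $t$
\[
 \L'(t)\le-\frac{c}{4LW}\,\|\delta(t)\|^2\le-\frac{c}{3LW}\,\L(t)=-\mu\,\L(t).
\]
Hence $\L(t)\le\exp(-\mu t)\L(0)$, and \eqref{eq:equiv} completes the proof.
\end{proof}

\begin{remark}
The rate tends to $c/(12nL)>0$ as $\Lambda\to0$, so the decay does not depend on the presence
of friction. For $\lambda=0$, no rate of larger order than $c/(nL)$ is valid for all trees.
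This is shown by a variant of the example in \cite[Remark~3.4]{GK}. Take a central edge of
length $\ell$ and attach $m\ge2$ edges of length $\ell/(2m)$ to each of its ends, so that
$n=2m$ and $L=2\ell$. Start with $\delta_\pm=1$ on the central edge and $\delta_\pm=0$
elsewhere. The short edges carry no wave towards the inner nodes. By \eqref{eq:CC}, each
reflection at an end of the central edge therefore multiplies the wave by
$-\frac{m-1}{m+1}$. At time $j\ell/c$ we have $|\delta_\pm|=(\frac{m-1}{m+1})^j$ on the
central edge, so any exponential rate for $\|\delta\|^2$ is at most
\[
 \frac{2c}{\ell}\ln\frac{m+1}{m-1}\le\frac{4c}{(m-1)\ell}\le\frac{32c}{nL}.
\]
\end{remark}

\section{Synchronization for networks with cycles and for nonlinear friction}\label{sec:cycles}

Let $G$ again be a general network. Let $P$ be a finite set of points in the interior of
edges at which both $R_+$ and $R_-$ are measured. Following \cite[Remark~3.3]{GK}, we cut $G$
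at these points. Each cut creates two boundary nodes, and at these the observer uses the
condition $S\out=R\out$. The error then solves \eqref{eq:D}--\eqref{eq:CC} on the cut network
$G_P$.

\begin{cor}\label{cor:cycles}
Consider the difference system on $G_P$.
\begin{enumerate}
\item[(i)] If every cycle of $G$ contains a point of $P$ and $0\le\lambda\le\Lambda$, then
every solution satisfies \eqref{eq:main} with $n$ replaced by $n+2|P|$.
\item[(ii)] If some cycle of $G$ contains no point of $P$ and $\lambda$ is constant, then
there is a solution that satisfies \eqref{eq:circ}. In particular, synchronization fails for
$\lambda=0$, and no positive exponential rate is valid for all small $\lambda>0$.
\item[(iii)] The smallest set $P$ that meets every cycle of $G$ has $|\E|-|\V|+1$ points.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The network $G_P$ has no cycle. Each of its components is thus a tree with at most
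$n+2|P|$ boundary nodes and total length at most $L$. The rate $\mu$ is decreasing in $n$ and
$L$, so we can apply Theorem~\ref{thm:main} to each component and add the estimates.

(ii) The cycle is still present in $G_P$, so the example of Section~\ref{sec:example} applies.

(iii) If $P$ meets every cycle, the edges without a point of $P$ form a forest, and there are
at most $|\V|-1$ of them. Hence $|P|\ge|\E|-|\V|+1$. Equality is attained by placing one point
on each edge outside a spanning tree.
\end{proof}

\begin{remark}
Replace $\lambda(R_+-R_-)$ in \eqref{eq:R} by $\sigma(R_+-R_-)$, and do the same in the
observer. Assume that $\sigma$ is nondecreasing and Lipschitz continuous with constant
$\Lambda$ on an interval that contains all values of $R_+-R_-$ and $S_+-S_-$. Then $\delta$
solves \eqref{eq:D} with
\[
 \lambda^e(t,x)=\frac{\sigma(R^e_+-R^e_-)-\sigma(S^e_+-S^e_-)}{\delta^e_+-\delta^e_-}
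 \in[0,\Lambda],
\]
where we put $\lambda^e=0$ if the denominator vanishes. So Theorem~\ref{thm:main} and
Corollary~\ref{cor:cycles}(i) apply without change for as long as $R$ and $S$ exist. For the
friction law $\sigma(r)=\gamma|r|r$ with $\gamma\ge0$, and for solutions with
$|R_+-R_-|\le K$ and $|S_+-S_-|\le K$, one can take $\Lambda=2\gamma K$.
\end{remark}

\end{document}
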